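\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\err}{\mathrm{err}}

\title{Private Computation on Independent Inputs: From Low Leakage under Collusion to a Single Secure Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A fusion center wants to evaluate an arbitrary function of the inputs of $L$ users. The inputs are independent $n$-bit strings with known distributions, the users hold arbitrarily correlated randomness, and each user sends one message. Suppose that some protocol, however costly, errs with probability $\epsilon$ and reveals at most $\delta\geq1$ bits, output included, to the fusion center together with any coalition of users. We prove that the function can then be computed by one secure summation over an abelian group, with messages of $O(\delta^3(\delta+n)\log^8(L/\eta))$ bits and error probability $\eta+O(L^3\sqrt{\epsilon})$, for any $\eta\in(0,1/2]$. When $\epsilon=0$, messages of $O(\delta^2(\delta+n)\log^6(L/\eta))$ bits suffice. The message length also bounds the local randomness and the leakage of the new protocol. Hence, for independent inputs and small error, low leakage alone implies low communication and low randomness, and additive secret sharing is, up to a polynomial loss, the only correlation that the users need. We also prove that the loss can be exponential if collusion is ignored, if the inputs are correlated, or if the summation must be error free.
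\end{abstract}

\section{Introduction}

Secure summation lets a fusion center add up the inputs of many users without seeing them individually \cite{bonawitz,zhaosun}. It is also the usual route to other statistics: each user maps its data to a short vector, and the vectors are summed securely, e.g., \cite{chenprice,chenfreq}. Chou, Kliewer, and Yener \cite{cky} introduced a version of the problem in which coalitions may learn a prescribed number of bits. They determined the communication and randomness needed for the modulo-two sum of uniform inputs. Under a symmetry assumption on the leakage, they also showed that the keys of an optimal protocol are the shares of a ramp secret sharing scheme.

In that work the function is a sum from the outset. In this paper, we ask whether the leakage constraint by itself forces a sum to appear. Suppose that an arbitrary function can be computed non-interactively with little leakage, by a protocol with arbitrarily long messages and arbitrarily structured keys. Can it then be computed with little communication and little randomness? Do additive secret shares suffice? The generic protocols for arbitrary functions \cite{fkn,beimel} give no such guarantee, since their cost is exponential in the number of users.

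Our first contribution is a positive answer to both questions for independent inputs. Assume that the leakage is at most $\delta$ bits for every coalition, and that the error probability is either inverse polynomial in $L$, with a sufficiently large exponent, or at most $1/3$ on every input. We show that there are local maps $\sigma_l$ into an abelian group such that $\sum_l\sigma_l(S_l)$ determines the function with high probability, and that the elements of this group have $\mathrm{poly}(\delta,n,\log L)$ bits. No symmetry or algebraic structure is assumed of the function, of the protocol, or of the marginal distributions. The resulting protocol may leak polynomially more than the original one, but its communication and randomness are bounded in terms of the original leakage.

Our second contribution is to delimit this phenomenon. We give functions with leakage $O(\log L)$ that need sums of $\Omega(L)$ bits when only the fusion center is considered as an adversary, when the inputs are correlated, or when the sum must determine the function without error. In particular, it is the protection against collusion that creates the additive structure.

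\emph{Related work}: Our model is that of \cite{cky}, with a general function and general independent inputs. Linear functions were treated in \cite{yuansun}. For general functions, the model is a mutual information version of private simultaneous messages \cite{fkn} and of non-interactive secure multiparty computation \cite{beimel}. Additive randomized encodings \cite{halevi} also compute a function from a sum, with the different aim of revealing only the output. Commutative structure forced by exact privacy in interactive computation was studied in \cite{agarwal}.

The closest structural result that we know of is due to Szegedy \cite{szegedy}: the languages with constant two-party communication complexity under every partition of the variables are those recognized by programs over a finite commutative monoid. Our theorem is an average-case counterpart with polynomial bounds, in which the hypothesis concerns information rather than communication and the monoid is a group. Another line of work converts streaming algorithms or one-way protocols into linear sketches \cite{ganguly,lnw,kmsy,hly,kp}. There, a group is part of the problem, since the algorithm must process deletions or modular updates, and the conversion can fail when the updates are confined to a box \cite{kp}. In our setting, each input is supplied once and nothing can be subtracted. We borrow from \cite{ganguly,lnw,kp} the idea that collisions of a short summary yield linear relations, and our repeated random sampling is in the spirit of \cite{clarkson}. The new step is to build, out of the inputs of other users, integer counters in which these relations can be added.

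Section \ref{secps} defines the model, and Section \ref{secmr} states the results. Sections \ref{secproof1} and \ref{secproof2} prove the reduction and its limits, respectively. Section \ref{seccl} lists open questions.

\section{Problem Statement}\label{secps}

Notation: We write $[L]\triangleq\{1,\ldots,L\}$ and, for $\cA\subseteq[L]$, $S_{\cA}\triangleq(S_l)_{l\in\cA}$ and $\cA^c\triangleq[L]\setminus\cA$. Logarithms and information measures are in base two, $h_b$ is the binary entropy, and the constants in $O(\cdot)$ are absolute. We say that $F$ can be guessed from $Y$ with error $p$ if some possibly randomized function of $Y$ differs from $F$ with probability at most $p$. A deterministic function with this property then exists.

There are $L\geq2$ users. User $l$ holds $S_l\in\{0,1\}^n$ with distribution $P_l$. Except in Theorem \ref{thmlimits}(iii), the inputs are independent, so that $S\triangleq S_{[L]}$ has distribution $P\triangleq\prod_lP_l$. The fusion center wants $f(S)$, where $f$ is any function with a finite range.

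\begin{defn}\label{defprot}
A protocol consists of a finite random variable $U$ independent of $S$, called the global randomness, of encoders $e_l$ and $e_l^{(X)}$, $l\in[L]$, and of a decoder $d$. It runs as follows:
\begin{enumerate}
\item User $l$ is given the key $K_l\triangleq e_l(U)$;
\item User $l$ sends $X_l\triangleq e_l^{(X)}(K_l,S_l)$;
\item The fusion center outputs $d(X_{[L]})$.
\end{enumerate}
\end{defn}

\begin{defn}\label{defpriv}
A protocol has error $\epsilon$ and leakage $\delta$ if
\begin{align}
\Pr[d(X_{[L]})\neq f(S)]&\leq\epsilon,\label{eqerr}\\
\max_{\cT\subsetneq[L]}I(S;X_{[L]}|S_{\cT},K_{\cT})&\leq\delta.\label{eqleak}
\end{align}
\end{defn}

\begin{rem}
The leakage in \eqref{eqleak} is not normalized and includes the output. The measure of \cite{cky} is conditioned on the output and concerns coalitions of at most $L-2$ users. Conditioning on $f(S)$ lowers the mutual information by at most $H(f(S))$, and $L-1$ users learn at most $n$ bits. A protocol that leaks $\delta'$ bits in that sense therefore satisfies \eqref{eqleak} with $\delta=\max\{\delta'+H(f(S)),n\}$.
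\end{rem}

\begin{defn}\label{defsum}
A summation protocol of length $m$ is given by an abelian group $G$ with $\log|G|\leq m$ and by maps $\sigma_l:\{0,1\}^n\to G$. The keys are uniform over $G^L$ subject to $\sum_lK_l=0$, User $l$ sends $X_l=\sigma_l(S_l)+K_l$, and the output is a function of $\sum_lX_l=\sum_l\sigma_l(S_l)$.
\end{defn}

Such a protocol uses at most $m$ bits of communication and of local randomness per user, and at most $(L-1)m$ bits of global randomness. Its leakage is at most $m$, because the distribution of $X_{\cT^c}$ given $(S,K_{\cT})$ depends on $S$ only through $\sum_{l\in\cT^c}\sigma_l(S_l)$.

\begin{ex}
Taking $G=\mathbb{F}_2^n$ and $\sigma_l$ the identity gives the secure summation scheme of \cite{zhaosun}. The majority of $L$ bits has a summation protocol with $G=\mathbb{Z}_{L+1}$.
\end{ex}

\section{Main results}\label{secmr}

Section \ref{secpre} isolates the property of a protocol that we use. Section \ref{secred} states the reduction, Section \ref{secconv} its limits, and Section \ref{secss} its consequence for secret sharing.

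\subsection{Preliminaries}\label{secpre}

\begin{defn}\label{defviews}
A $(\delta,\epsilon)$-family of views for $f$ consists of a function $\err$ with $\E[\err(S)]\leq\epsilon$ and, for every $\cA\subseteq[L]$, of a channel $W_{\cA}$ and a decoder $d_{\cA}$. The channel has input $S_{\cA}$ and a finite output $V_{\cA}$, and for every $s$,
\begin{align}
I(S_{\cA};V_{\cA})&\leq\delta,\label{eqv1}\\
\Pr[d_{\cA}(V_{\cA},s_{\cA^c})\neq f(s)\,|\,S=s]&\leq\err(s).\label{eqv2}
\end{align}
\end{defn}

\begin{lem}\label{lemviews}
A protocol with error $\epsilon$ and leakage $\delta$ yields a $(\delta,\epsilon)$-family of views.
\end{lem}
\begin{proof}
Let $V_{\cA}\triangleq(X_{\cA},K_{\cA^c})$. Together with $S_{\cA^c}$, it determines $X_{[L]}$, so \eqref{eqv2} holds with $\err(s)$ the error probability of the protocol on input $s$. Moreover,
\begin{align*}
I(S_{\cA};V_{\cA})&\stackrel{(a)}{=}I(S_{\cA};X_{\cA}|S_{\cA^c},K_{\cA^c})\stackrel{(b)}{\leq}\delta,
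\end{align*}
where
\begin{enumerate}[(a)]
\item holds because $S_{\cA}$, $S_{\cA^c}$, and $U$ are independent;
\item holds by \eqref{eqleak} with $\cT=\cA^c$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Reduction to summation}\label{secred}

\begin{thm}[Reduction]\label{thmmain}
Let the inputs be independent, and let $\delta\geq1$ and $\eta\in(0,1/2]$. Suppose that $f$ has a protocol with error $\epsilon$ and leakage $\delta$ or, more generally, a $(\delta,\epsilon)$-family of views. Then $f$ has a summation protocol with error $\eta+O(L^3\sqrt{\epsilon})$ and length
\begin{align}
m=O\big(\delta^3(\delta+n)\log^8(L/\eta)\big).\label{eqm1}
\end{align}
If $\epsilon=0$, then one can take
\begin{align}
m=O\big(\delta^2(\delta+n)\log^6(L/\eta)\big).\label{eqm2}
\end{align}
\end{thm}
\begin{proof}
See Section \ref{secproof1}.
\end{proof}

\begin{rem}
The maps $\sigma_l$ and the decoder depend on $P$, and we make no claim about their computational cost. The theorem is meant for many users. For $n=1$ and up to logarithmic factors, \eqref{eqm1} and \eqref{eqm2} improve on the trivial length $L$ when $\delta<L^{1/4}$ and $\delta<L^{1/3}$, respectively.
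\end{rem}

We call the map $s_{\cA^c}\mapsto f(S_{\cA},s_{\cA^c})$ the residual function of $S_{\cA}$.

\begin{cor}\label{corforms}
Let the inputs be independent, and let $\delta\geq1$ and $\eta\in(0,1/2]$.
\begin{enumerate}[(i)]
\item Suppose that a protocol with leakage $\delta$ errs with probability at most $1/3$ on every input. Then $f$ has a summation protocol with error $\eta$ and length $O(\delta^3(\delta+n)\log^{12}(L/\eta))$. The same holds if a one-pass algorithm with $\delta$ bits of memory reads the $L$ pairs $(l,S_l)$ and computes $f$ with error at most $1/3$ for every input and every order.
\item Suppose that the residual function of $S_{\cA}$ has entropy at most $\delta$ for every $\cA$. Then $f$ has a summation protocol with error $\eta$ and length \eqref{eqm2}. This covers every function of a product $\prod_l\phi_l(S_l)$ in a commutative monoid with at most $2^{\delta}$ elements.
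\item Suppose that a protocol computes $f$ on each of $t$ independent copies of $S$, with leakage $t\delta$ and with error $\epsilon$ on average over the copies. Then the conclusions of Theorem \ref{thmmain} hold for one copy, whatever the value of $t$.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix \ref{appcor}.
\end{proof}

\subsection{Converse results}\label{secconv}

\begin{thm}[Limits of the reduction]\label{thmlimits}
Let $n=1$ and $c\triangleq1-h_b(1/4)>0$.
\begin{enumerate}[(i)]
\item Let $L=2^k+k$, and let $f$ return the bit, among the first $2^k$, whose address is given by the last $k$ bits. For uniform inputs, $f$ has an error-free protocol with $I(S;X_{[L]})\leq1$, but every summation protocol with error $1/4$ has length at least $c2^k$.
\item Let $f$ return the position of the first one, or $0$ if there is none. It has an error-free protocol with leakage $\log(L+1)$ under every joint distribution of the inputs. For uniform inputs, every error-free summation protocol has length at least $L$.
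\item For the function in (ii), there is a joint distribution of the inputs under which every summation protocol with error $1/4$ has length at least $cL$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{secproof2}.
\end{proof}

\subsection{Connection between secret sharing and private computation}\label{secss}

The keys in Definition \ref{defsum} are additive shares of zero. They form the $(L-1,L-1,L)$ ramp scheme that arises in \cite{cky} for the sum. By the next corollary, these keys serve every function that has low leakage.

\begin{cor}\label{corequiv}
Consider a sequence of functions and of product distributions indexed by $L$, with $n=(\log L)^{O(1)}$. The following are equivalent:
\begin{enumerate}[(i)]
\item there are protocols with leakage $(\log L)^{O(1)}$ and error $L^{-\omega(1)}$;
\item there are such protocols in which, in addition, the keys are additive shares of zero, and every key and every message has $(\log L)^{O(1)}$ bits.
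\end{enumerate}
\end{cor}
\begin{proof}
To obtain (ii) from (i), apply Theorem \ref{thmmain} with $\eta=L^{-\log L}$. The other direction is immediate.
\end{proof}

\section{Proof of Theorem \ref{thmmain}}\label{secproof1}

The idea is as follows. The view of a set with many more than $\delta$ random inputs says little about most of them individually. A change in one input can therefore usually be offset by changes in the others, without altering $f$. We use this fact twice. First, a user can trade its input for a reference value, at the price of changing the inputs of a small set of users, called the core. Second, each core user can exchange a unit of change with many disjoint sets of other users. These sets turn the core user into an integer counter, and $f$ depends only on the total held by the counter. The prices paid by different users can then be added. Users for whom the trade fails try again with another core, and the few that remain at the end reveal their inputs.

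We prove \eqref{eqm1} in Sections \ref{secswitch}--\ref{secassemble}, and \eqref{eqm2} in Section \ref{secexact}. It suffices to reach error $O(\eta+L^3\sqrt{\epsilon})$, since $\eta$ can then be rescaled. Set
\begin{align}
\lambda&\triangleq\lceil\log(L/\eta)\rceil\geq2,\quad J\triangleq8\lambda,\quad r\triangleq\lceil640\delta\rceil,\nonumber\\
M_*&\triangleq100Jr\lambda^2,\qquad\mu(M)\triangleq\frac{M}{100Jr\lambda}.\label{eqparam}
\end{align}
We may assume that $L^3\sqrt{\epsilon}\leq1$. We may also assume that $\lambda^6\leq L$, since otherwise the summation protocol of length $nL$ that reveals all the inputs satisfies both bounds.

We use two elementary lemmas, proved in Appendices \ref{appcombine} and \ref{appshift}.

\begin{lem}\label{lemcombine}
Let $Y_0,\ldots,Y_t$ be independent, let $F$ be a function of them, and let $T_i$ be a function of $Y_i$. Suppose that, for each $i\in[t]$, $F$ can be guessed from $(T_i,(Y_k)_{k\neq i})$ with error $p_i$. Then $F$ can be guessed from $(Y_0,T_1,\ldots,T_t)$ with error $2\sum_ip_i$.
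\end{lem}

\begin{lem}\label{lemshift}
Let $b$ have independent coordinates $b_q\sim\mathrm{Bin}(M_q,1/2)$ with $M_q\geq16$, and let $\Delta$ be an integer vector with $\sum_q\Delta_q^2/M_q\leq1/4$. For any set $\cE$ of integer vectors,
\begin{align*}
\Pr[b+\Delta\in\cE]\leq3\sqrt{\Pr[b\in\cE]}+2\sum_qe^{-M_q/32}.
\end{align*}
\end{lem}

\subsection{Switches}\label{secswitch}

A \emph{switch} of User $l$ is an ordered pair $t=(t^0,t^1)$ of input values. It is \emph{live} if $t^0\neq t^1$. To \emph{freeze} it is to replace it with $(t^0,t^0)$. A \emph{switch law} $\nu_l$ is a distribution on switches that is invariant under reversal of the pair and whose marginals equal $P_l$. Suppose that a switch drawn from $\nu_l$ is frozen with a probability that is invariant under reversal. The result again follows a switch law, because its distribution is symmetric and its first marginal is unchanged.

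Given $\cA$ and switches $\omega=(\omega_l)_{l\in\cA}$, the \emph{experiment on $\cA$} is the following.
\begin{enumerate}
\item Draw $z$ uniformly from $\{0,1\}^{\cA}$.
\item Send $\omega^z\triangleq(\omega_l^{z_l})_{l\in\cA}$ through $W_{\cA}$ to obtain $V$.
\item Draw $z'$ as a conditionally independent copy of $z$ given $(\omega,V)$.
\end{enumerate}
If the switches are random, they are drawn first. Given $\omega$, the pair $(z,z')$ is exchangeable. Reversing $\omega_l$ has the sole effect of complementing $z_l$ and $z_l'$. Define
\begin{align}
\beta_l^{\cA}(\omega)&\triangleq\E\big[(\E[(-1)^{z_l}|\omega,V])^2\,\big|\,\omega\big]\nonumber\\
&=1-2\Pr[z_l'=0\,|\,z_l=1,\omega].\label{eqbeta}
\end{align}
This number lies in $[0,1]$ and is invariant under reversal of $\omega_l$.

\begin{lem}\label{lemswitch}
\begin{enumerate}[(i)]
\item Let $\omega$ have any distribution, let $s_{\cA^c}$ be random and independent of the experiment, and let $P'$ be the distribution of $(\omega^z,s_{\cA^c})$. Then
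\begin{align*}
\Pr[f(\omega^z,s_{\cA^c})\neq f(\omega^{z'},s_{\cA^c})]\leq2\E_{P'}[\err].
\end{align*}
\item Let $\cC$ contain each user of a set $\cR$ independently with probability $\theta\in(0,1)$. Let the switches be drawn from fixed switch laws, independently of each other and of $\cC$. Then
\begin{align*}
\E\sum_{l\in\cR\setminus\cC}\beta_l^{\cC\cup\{l\}}(\omega)\leq\frac{2\delta}{\theta}.
\end{align*}
\end{enumerate}
\end{lem}
\begin{proof}
The pairs $(\omega^z,V)$ and $(\omega^{z'},V)$ have the same distribution. By \eqref{eqv2}, each of the two values of $f$ differs from $d_{\cA}(V,s_{\cA^c})$ with probability at most $\E_{P'}[\err]$, which proves (i). For (ii), we have for every fixed $\cA\subseteq\cR$
\begin{align*}
\sum_{l\in\cA}\E[\beta_l^{\cA}(\omega)]&\stackrel{(a)}{\leq}2\sum_{l\in\cA}I(z_l;V|\omega)\\
&\stackrel{(b)}{\leq}2I(z;V|\omega)\\
&\stackrel{(c)}{\leq}2I(\omega^z;V)\stackrel{(d)}{\leq}2\delta,
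\end{align*}
where
\begin{enumerate}[(a)]
\item holds by Pinsker's inequality;
\item holds because the bits $z_l$ are independent given $\omega$;
\item holds because $V$ depends on $(\omega,z)$ only through $\omega^z$;
\item holds by \eqref{eqv1}, since $\omega^z$ is distributed as $S_{\cA}$.
\end{enumerate}
For $l\in\cA$, we have $\Pr[\cC=\cA\setminus\{l\}]=\frac{1-\theta}{\theta}\Pr[\cC=\cA]$. Summing over $\cA$ gives (ii).
\end{proof}

\subsection{Construction of a trial}\label{sectrial}

Give the users independent random \emph{labels}. A user is placed in a set $\cH$ with probability $1/2$, and in each of $\lambda J$ disjoint \emph{zones} with probability $1/(2\lambda J)$. We summarize the inputs in $\cH$ through $\lambda$ \emph{trials}. Each trial has its own $J$ zones and its own coins. All the labels and coins are independent of $S$.

Fix a trial, with zones $\cZ_1,\ldots,\cZ_J$. Let $\cR_0$ be the set of users outside the zones of earlier trials, and let $\cR_j\triangleq\cR_{j-1}\setminus\cZ_j$, so that $\cH\subseteq\cR_J$. Given the earlier zones, $\cZ_j$ contains each user of $\cR_{j-1}$ independently with a deterministic probability $\rho_j\in[\frac{1}{2\lambda J},\frac{1}{\lambda J}]$.

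We define switch laws $\nu_l^j$, $l\in\cR_j$, starting from $\nu_l^0\triangleq P_l\times P_l$. Their \emph{mass} is $N_j\triangleq\sum_{l\in\cR_j}\nu_l^j(\text{live})$. At level $j\in[J]$, set
\begin{align*}
k_j\triangleq\Big\lfloor\frac{\rho_jN_{j-1}}{40\delta}\Big\rfloor-1,\qquad M_j\triangleq\Big\lfloor\frac{k_j}{16r}\Big\rfloor.
\end{align*}
If $M_j<M_*$, the level is \emph{idle}, and we set $\cQ_j\triangleq\emptyset$ and $\nu_l^j\triangleq\nu_l^{j-1}$. Otherwise, we proceed as follows.
\begin{enumerate}
\item Assign each user of $\cZ_j$, independently and uniformly, to one of the \emph{cells} $\cC_0,\ldots,\cC_{k_j}$. The \emph{core} is $\cQ_j\triangleq\cC_0$.
\item Let $l\in\cR_j\cup\cQ_j$, and let $t$ be a live switch of User $l$. For $i\in[k_j]$, the cell $\cC_i$ is \emph{good} for $(l,t)$ if
\begin{align*}
\E\big[\beta_l^{\cC_i\cup\{l\}}(\omega)\,\big|\,\omega_l=t\big]\leq1/2,
\end{align*}
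where the cell is fixed and its switches follow $\nu^{j-1}$. The switch is \emph{light} if at least $k_j/2$ cells are good, and \emph{heavy} otherwise. Let $\tilde\nu_l$ be obtained from $\nu_l^{j-1}$ by freezing the heavy switches.
\item Draw and fix independent switches $\omega_q\sim\tilde\nu_q$, $q\in\cQ_j$. If more than $r$ of them are live, the level is \emph{void}, and $\nu_l^j\triangleq\nu_l^{j-1}$. Otherwise, the level is \emph{useful}, and $\cG_j$ denotes the set of core users with a live switch.
\item At a useful level, obtain $\nu_l^j$ from $\nu_l^{j-1}$ by freezing each light switch $t$ with probability
\begin{align}
\tfrac12\big(1-\beta_l^{\cQ_j\cup\{l\}}(\omega_{\cQ_j},t)\big).\label{eqfreeze}
\end{align}
\end{enumerate}
All the freezing probabilities are invariant under reversal, so $\tilde\nu_l$ and $\nu_l^j$ are switch laws.

Let $\cG$ be the union of the sets $\cG_j$ over the useful levels, and write $M_q\triangleq M_j$ for $q\in\cG_j$. Since $k_j\leq L/J$, we have
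\begin{align}
|\cG|\leq Jr,\qquad|\cG|\leq16\sum_{q\in\cG}M_q\leq L.\label{eqsizes}
\end{align}
A level is not idle if
\begin{align*}
N_{j-1}\geq N_*\triangleq80\lambda J\delta(16rM_*+1)=O(\lambda^2\delta^2M_*),
\end{align*}
and at every level that is not idle,
\begin{align}
N_{j-1}=O(\lambda^2\delta^2M_j).\label{eqNM}
\end{align}

\begin{lem}\label{lemmass}
We have $\Pr[N_J\geq N_*]\leq Le^{-2\lambda}$.
\end{lem}
\begin{proof}
Condition on the earlier zones and levels, and suppose that $N\triangleq N_{j-1}\geq N_*$. Each cell of level $j$ contains each user of $\cR_{j-1}$ independently with probability
\begin{align*}
\theta\triangleq\rho_j/(k_j+1)\in[40\delta/N,\,80\delta/N].
\end{align*}
Let $A_1\triangleq\sum_l\nu_l^{j-1}(\text{heavy})$. For a heavy switch, the average over $i\in[k_j]$ of the expectation in Step 2 exceeds $1/4$. Lemma \ref{lemswitch}(ii), applied to each $\cC_i$, gives $\E[A_1]\leq8\delta/\theta\leq N/5$.

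Now condition also on $\cC_1,\ldots,\cC_{k_j}$, which determine $\cR_j\cup\cQ_j$ and $\tilde\nu$. The core contains each user of $\cR_j\cup\cQ_j$ independently with probability $\theta/(1-k_j\theta)\geq\theta$. By Lemma \ref{lemswitch}(ii), the quantity
\begin{align*}
A_2\triangleq\sum_{l\in\cR_j}\sum_t\tilde\nu_l(t)\,\beta_l^{\cQ_j\cup\{l\}}(\omega_{\cQ_j},t)
\end{align*}
satisfies $\E[A_2]\leq2\delta/\theta\leq N/20$. Averaging over all the choices made at level $j$, we obtain
\begin{align*}
\E[N_j]&\stackrel{(a)}{\leq}\tfrac12\big(N+\E[A_1]+\E[A_2]\big)+N\Pr[\text{void}]\\
&\stackrel{(b)}{\leq}\tfrac58N+\tfrac18N=\tfrac34N,
\end{align*}
where
\begin{enumerate}[(a)]
\item holds by \eqref{eqfreeze} at a useful level, and by $N_j\leq N$ at a void level;
\item holds by Markov's inequality, since the core has at most $\theta N\leq80\delta$ live switches on average.
\end{enumerate}
The mass never increases. Hence $\E[N_j\mathbf{1}\{N_j\geq N_*\}]$ shrinks by a factor of at least $4/3$ at each level. The lemma follows from $N_0\leq L$ and $(3/4)^8\leq e^{-2}$.
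\end{proof}

\subsection{Encoding}\label{secenc}

Let $\Pi$ denote all the labels, together with the cells and core switches of the trial. We fix $\Pi$ until the end of Section \ref{secabsorb}.

User $l\in\cH$ draws a reference value $a_l\sim P_l$ and forms the switch $t=(a_l,S_l)$. The user goes through the useful levels in order. At each level $j$ where $t$ is light, it runs the experiment on $\cQ_j\cup\{l\}$ with switches $(\omega_{\cQ_j},t)$, conditioned on $z_l=1$. This is a local simulation, which involves no input other than $S_l$. The user stops at the first level where $z_l'=0$, and sets
\begin{align*}
j_l\triangleq j,\quad x_l\triangleq z_{\cG_j},\quad x_l'\triangleq z'_{\cG_j},\quad h_l\triangleq a_l.
\end{align*}
It also sets $w_l\triangleq x_l'-x_l$, padded with zeros to a vector in $\{-1,0,1\}^{\cG}$. If it never stops, it sets $j_l\triangleq\infty$, $h_l\triangleq S_l$, and $w_l\triangleq0$. The data of different users are independent, and have the following properties.
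\begin{enumerate}[(P1)]
\item By \eqref{eqbeta}, \eqref{eqfreeze}, and induction, the switch $t$, frozen if $j_l\leq j$, has distribution $\nu_l^j$. In particular, $(a_l,h_l)\sim\nu_l^J$ and $h_l\sim P_l$.
\item Consider the experiment on $\cQ_j\cup\{l\}$ with the fixed core switches and $\omega_l\sim\tilde\nu_l$. By (P1), for every live $t$,
\begin{multline*}
\Pr[j_l=j,(a_l,S_l)=t,x_l=x,x_l'=x']\\
=2\Pr[\omega_l=t,z_l=1,z_l'=0,z_{\cG_j}=x,z'_{\cG_j}=x'].
\end{multline*}
\item The right-hand side in (P2) is unchanged if we reverse $t$ and exchange $x$ and $x'$. Hence $w_l$ and $-w_l$ have the same distribution, and $\E[w_l]=0$.
\end{enumerate}

Give User $l$ the weight $\sum_j\Pr[j_l=j]/\mu(M_j)$, where the sum is over the useful levels. The weight is at most $1/2$, because $\mu(M_j)\geq\lambda$. Split $\cH$ greedily into nonempty \emph{blocks} of weight at most one, all but the last having weight at least $1/2$. By (P1), $\sum_l\Pr[j_l=j]\leq N_{j-1}$. By \eqref{eqNM}, the number of blocks is therefore at most
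\begin{align}
1+2\sum_j\frac{N_{j-1}}{\mu(M_j)}=O(\lambda^5\delta^3).\label{eqblocks}
\end{align}
The \emph{summary} of the trial consists of $(h_l)_{l\in\cH}$ and of the sums $\sum_{l\in\cB}w_l$ over the blocks $\cB$.

\subsection{Counters}\label{seccount}

Let $P^{\Pi}$ be the product distribution under which each core user $q$ holds $\omega_q^0$ or $\omega_q^1$ with equal probability, and every other user $l$ follows $P_l$. Given the labels and the earlier levels, averaging over the switches of level $j$ restores the distribution $P$ on $\cZ_j$. Hence,
\begin{align}
\E[P^{\Pi}\,|\,\text{labels}]=P.\label{eqmix}
\end{align}
We first work under $P^{\Pi}$, and write
\begin{align*}
\epsilon_{\Pi}\triangleq\E_{P^{\Pi}}[\err],\qquad\gamma\triangleq\epsilon_{\Pi}+e^{-M_*/32}.
\end{align*}
Let $u=(u_{q,i})$, for $q\in\cG$ and $0\leq i\leq M_q$, be independent uniform bits. Let $|u|\triangleq(\sum_iu_{q,i})_{q\in\cG}$ be their vector of counts.

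\begin{lem}\label{lemcount}
Under $P^{\Pi}$, one can write $S_{\cH^c}=\Phi(u,\xi)$, with $S_{\cH}$, $u$, and $\xi$ independent, in such a way that:
\begin{enumerate}[(i)]
\item User $q\in\cG$ holds $\omega_q^{u_{q,0}}$, and $u_{q,0}$ affects no other input;
\item for some function $g$, defined for all integer vectors of counts,
\begin{align}
\Pr[f(S_{\cH},\Phi(u,\xi))\neq g(S_{\cH},|u|,\xi)]\leq3L^2\gamma.\label{eqcount}
\end{align}
\end{enumerate}
\end{lem}
\begin{proof}
For $q\in\cG_j$, the switch $\omega_q$ is light, so it has at least $k_j/2\geq8rM_j$ good cells. Since $|\cG_j|\leq r$, we can greedily assign $8M_j$ good cells to each $q\in\cG_j$, without using a cell twice.

Let $\cC$ be assigned to $q$. Run the experiment on $\cC\cup\{q\}$, with the fixed switch $\omega_q$ and with switches drawn from $\nu^{j-1}$ on $\cC$. The cell is good, so the event $\{z_q=1,z_q'=0\}$ has probability at least $1/8$ by \eqref{eqbeta}. Let $(y^0,y^1)$ be distributed as the restrictions of $(\omega^z,\omega^{z'})$ to $\cC$, conditioned on this event. With $P_{\cC}\triangleq\prod_{l\in\cC}P_l$, we have
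\begin{align*}
\Pr[y^0=y]&\leq8\Pr[z_q=1,(\omega^z)_{\cC}=y]=4P_{\cC}(y),\\
\Pr[y^1=y]&\leq8\Pr[z_q'=0,(\omega^{z'})_{\cC}=y]=4P_{\cC}(y).
\end{align*}
We can therefore generate $S_{\cC}\sim P_{\cC}$ as a mixture. With probability $1/4$, the cell is \emph{active}: we draw $(y^0,y^1)$ and an independent uniform bit $v$, and set $S_{\cC}=y^v$. Otherwise, we draw $S_{\cC}$ from the remaining part of $P_{\cC}$. We do this independently for all the assigned cells.

For $i\in[M_q]$, let $u_{q,i}$ be the bit $v$ of the $i$-th active cell of $q$, or an unused bit if there is no such cell. Let $u_{q,0}$ be as in (i), and let $\xi$ collect all the other randomness that generates $S_{\cH^c}$. By the Chernoff bound, $q$ has fewer than $M_q$ active cells with probability at most $e^{-M_q/4}$.

Exchange $u_{q,0}$ with the bit of an active cell $\cC$ of $q$. If the two bits differ, the inputs on $\{q\}\cup\cC$ change from $(\omega_q^1,y^0)$ to $(\omega_q^0,y^1)$, or conversely. By Lemma \ref{lemswitch}(i) with $P'=P^{\Pi}$, this alters $f$ with conditional probability at most $8\cdot2\epsilon_{\Pi}$. The cell is active with differing bits with probability $1/8$. Summing over the cells of $q$ and using \eqref{eqsizes}, we find that exchanging $u_{q,0}$ and $u_{q,i}$ alters $f$ with probability at most
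\begin{align*}
16M_q\epsilon_{\Pi}+e^{-M_q/4}\leq L\gamma.
\end{align*}

Any permutation of the $M_q+1$ bits of $q$ is a product of at most $3M_q$ such exchanges, and each exchange preserves the distribution of $u$. Permuting the bits of every $q$ uniformly at random thus alters $f$ with probability at most $3L^2\gamma$. The permuted bits form a conditionally independent copy of $u$ given $|u|$. Hence \eqref{eqcount} holds when $g$ is the most likely value of $f$ given $(S_{\cH},|u|,\xi)$. We define $g$ arbitrarily elsewhere.
\end{proof}

\subsection{Absorbing the inputs into the counters}\label{secabsorb}

\begin{lem}\label{lemabsorb}
Under $P^{\Pi}$, $f(S)$ can be guessed from the summary and $S_{\cH^c}$ with error
\begin{align*}
p_{\Pi}=O\big(L^3\gamma+L^2\sqrt{\lambda\gamma}+L^2e^{-3\lambda}\big).
\end{align*}
\end{lem}
\begin{proof}
Fix a block $\cB$. We replace $S_l$ with $h_l$, for $l\in\cB$ in increasing order, and add $w_l$ to the counts at each step. Let $s^{l-}$ and $s^{l+}$ be the inputs on $\cH$ just before and just after the step of User $l$, and let $\tau_l\triangleq\sum_{i\in\cB,i<l}w_i$. The step \emph{fails} if
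\begin{align*}
g(s^{l-},|u|+\tau_l,\xi)\neq g(s^{l+},|u|+\tau_l+w_l,\xi).
\end{align*}
It cannot fail when $j_l=\infty$.

Write $|u|=u_0+b$, where $u_0\triangleq(u_{q,0})_{q\in\cG}$ and $b_q\sim\mathrm{Bin}(M_q,1/2)$. When $j_l<\infty$, let $\tilde u_0$ be $u_0$ with the coordinates in $\cG_{j_l}$ overwritten by $x_l$, and define
\begin{align*}
\Delta_l&\triangleq\tau_l+u_0-\tilde u_0,\\
\cE_l&\triangleq\{v:g(s^{l-},v+\tilde u_0,\xi)\neq g(s^{l+},v+\tilde u_0+w_l,\xi)\}.
\end{align*}
When $j_l=\infty$, let $\Delta_l\triangleq0$ and $\cE_l\triangleq\emptyset$. The step fails if and only if $b+\Delta_l\in\cE_l$. Moreover, $b$ is independent of $(\Delta_l,\cE_l,\xi)$.

We first bound $\Pr[b\in\cE_l]$. Fix a useful level $j$ and work on the event $\{j_l=j\}$. Let $\tilde u$ and $\tilde u'$ be $u$ with the bits $(u_{q,0})_{q\in\cG_j}$ overwritten by $x_l$ and by $x_l'$, respectively. If $b\in\cE_l$, then one of the following equalities is false:
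\begin{align*}
g(s^{l-},b+\tilde u_0,\xi)&\stackrel{(a)}{=}f(s^{l-},\Phi(\tilde u,\xi))\\
&\stackrel{(b)}{=}f(s^{l+},\Phi(\tilde u',\xi))\\
&\stackrel{(c)}{=}g(s^{l+},b+\tilde u_0+w_l,\xi).
\end{align*}
By (P1), the entries of $s^{l-}$ and $s^{l+}$ other than the $l$-th follow $P$ and are independent of the data of User $l$. Jointly with $\{j_l=j\}$, we thus have the following bounds.
\begin{enumerate}[(a)]
\item is false with probability at most $3L^2\gamma$ by \eqref{eqcount}, because (P2) gives $\Pr[j_l=j,S_l=s,x_l=x]\leq P_l(s)2^{-|\cG_j|}$;
\item is false with probability at most $4\epsilon_{\Pi}$, by (P2), Lemma \ref{lemcount}(i), and Lemma \ref{lemswitch}(i) with $P'=P^{\Pi}$;
\item is false with probability at most $3L^2\gamma$ by \eqref{eqcount}, because $z'$ is uniform given the switches, so that (P2) gives $\Pr[j_l=j,a_l=a,x_l'=x]\leq P_l(a)2^{-|\cG_j|}$.
\end{enumerate}
Summing over $j$ yields
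\begin{align}
\Pr[b\in\cE_l]\leq7JL^2\gamma.\label{eqideal}
\end{align}

Next, we bound $\Delta_l$. By (P3), the coordinate $\tau_{l,q}$ is a sum of independent centered variables in $[-1,1]$. Its variance is at most $\mu(M_q)$, because $\cB$ has weight at most one. Since $\mu(M_q)\geq\lambda$, Bernstein's inequality gives
\begin{align*}
\Pr\Big[|\tau_{l,q}|>4\sqrt{\lambda\mu(M_q)}\Big]\leq2e^{-3\lambda}.
\end{align*}
Except with probability $2Le^{-3\lambda}$, we therefore have
\begin{align}
|\Delta_{l,q}|\leq5\sqrt{\lambda\mu(M_q)}\quad\text{for all }q\in\cG.\label{eqDelta}
\end{align}
By \eqref{eqparam} and \eqref{eqsizes}, this implies $\sum_q\Delta_{l,q}^2/M_q\leq1/4$. We apply Lemma \ref{lemshift} conditionally on $(\Delta_l,\cE_l)$, and then Jensen's inequality and \eqref{eqideal}. The step fails with probability at most
\begin{align}
3L\sqrt{7J\gamma}+2L\gamma+2Le^{-3\lambda}.\label{eqstep}
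\end{align}

If $f(S)=g(S_{\cH},|u|,\xi)$ and no step fails, then
\begin{align*}
f(S)=g\Big((h_{\cB},S_{\cH\setminus\cB}),\,|u|+\sum_{l\in\cB}w_l,\,\xi\Big).
\end{align*}
The right-hand side depends on the data of $\cB$ only through $(h_{\cB},\sum_{l\in\cB}w_l)$. We apply Lemma \ref{lemcombine} to the blocks, with $Y_0=(u,\xi)$. There are at most $L$ blocks and at most $L$ steps in total, so \eqref{eqcount} and \eqref{eqstep} give the claimed error. Finally, the guess can sample $(u,\xi)$ from its conditional distribution given $S_{\cH^c}$.
\end{proof}

\subsection{Returning to the true distribution}\label{sectransfer}

Under $P$, the inputs of the core users are unrelated to the switches in $\Pi$. The next lemma moves them onto these switches without altering $f$.

\begin{lem}\label{lemtransfer}
Fix the labels, let $S\sim P$, and let the rest of $\Pi$ be random. There is a randomized procedure that reads $\Pi$, the summary, and $S_{\cH^c}$, and either aborts or outputs a guess of $f(S)$, such that:
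\begin{enumerate}[(i)]
\item it outputs a wrong guess with probability at most $\E[p_{\Pi}]+2J\epsilon$;
\item it aborts with probability at most $1/2$, and this event depends only on the coins of the trial and of the procedure, and on the inputs in $\cZ_1,\ldots,\cZ_J$.
\end{enumerate}
\end{lem}
\begin{proof}
The procedure builds $\tilde S$, which equals $S$ outside the zones of the trial. For each $j\in[J]$, write $\cZ\triangleq\cZ_j$ and $\cQ\triangleq\cQ_j$. Let $P(\cdot|v)$ denote conditional probabilities, under $P$, given that $W_{\cZ}$ outputs $v$. The procedure does the following.
\begin{enumerate}
\item Send $S_{\cZ}$ through $W_{\cZ}$ to obtain $V$.
\item Draw $\tilde S_{\cQ}$ from $P^{\Pi}$.
\item Continue with probability $\min\{1,P(\tilde S_{\cQ}|V)/P(\tilde S_{\cQ})\}$, and abort otherwise.
\item Draw $\tilde S_{\cZ\setminus\cQ}$ from $P(\cdot|V,S_{\cQ}=\tilde S_{\cQ})$.
\end{enumerate}
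It then applies the guess of Lemma \ref{lemabsorb} to the summary and $\tilde S_{\cH^c}$.

Given $\Pi$, the probability of obtaining $(s,v,\tilde s)$ on $\cZ$ without aborting there is at most
\begin{multline*}
P(s)W_{\cZ}(v|s)\,P^{\Pi}(\tilde s_{\cQ})\frac{P(\tilde s_{\cQ}|v)}{P(\tilde s_{\cQ})}P(\tilde s_{\cZ\setminus\cQ}|v,\tilde s_{\cQ})\\
=P^{\Pi}(\tilde s)\,W_{\cZ}(v|\tilde s)\,P(s|v),
\end{multline*}
by Bayes' rule. The probability of a wrong output is therefore at most its value in the following reversed process: draw $\tilde S\sim P^{\Pi}$, send each zone of $\tilde S$ through its channel, and draw that zone of $S$ from $P(\cdot|v)$. In the reversed process, the guess differs from $f(\tilde S)$ with probability at most $\E[p_{\Pi}]$. Also, $\tilde S\sim P$ by \eqref{eqmix}. Redrawing one zone preserves the distribution $P$, and alters $f$ with probability at most $2\epsilon$ by \eqref{eqv2}. Hence $\Pr[f(\tilde S)\neq f(S)]\leq2J\epsilon$, which proves (i).

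An idle level never aborts. At any other level, condition on the earlier levels and on the cells. Then $\tilde S_{\cQ}$ follows $P$ and is independent of $V$. The probability of aborting is the total variation distance between the joint distribution of $(S_{\cQ},V)$ and the product of its marginals. By Pinsker's inequality, it is at most $\sqrt{I(S_{\cQ};V)}$. By independence of the inputs and \eqref{eqv1}, $\sum_{i=0}^{k_j}I(S_{\cC_i};V)\leq\delta$. The cells are exchangeable, so the average probability of aborting at this level is at most $\sqrt{\delta/(k_j+1)}$. The sum over the levels is at most $J\sqrt{\delta/(16rM_*)}$, which is at most $1/2$ whenever $M_*\geq\lambda^2$.
\end{proof}

\subsection{The summation protocol: Proof of \eqref{eqm1}}\label{secassemble}

Run the procedure of Lemma \ref{lemtransfer} for each of the $\lambda$ trials, and keep the first guess. Given the labels, the trials abort independently. By \eqref{eqmix}, $\E[\gamma]\leq\epsilon+e^{-M_*/32}$. Given all the data $\Pi$, the value $f(S)$ can thus be guessed from the $\lambda$ summaries and $S_{\cH^c}$, with average error at most
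\begin{align*}
2^{-\lambda}+\sum_{\text{trials}}\big(\E[p_{\Pi}]+2J\epsilon\big)=O(\eta+L^3\sqrt{\epsilon}).
\end{align*}
Here we used Jensen's inequality, $2^{-\lambda}\leq\eta/L$, $\lambda^6\leq L$, and $L^3\sqrt{\epsilon}\leq1$.

Repeat the construction with the roles of $\cH$ and $\cH^c$ exchanged, giving the users of $\cH$ fresh zone labels. Condition on the data $\Pi$ of all the trials, and apply Lemma \ref{lemcombine} to the inputs and encoding coins of the two halves. It follows that $f(S)$ can be guessed from the $2\lambda$ summaries alone, with average error $O(\eta+L^3\sqrt{\epsilon})$.

It remains to obtain each summary from a sum. The block sums are computed modulo $2L+1$, with separate coordinates for each block. By \eqref{eqsizes} and \eqref{eqblocks}, they take $O(\lambda^7\delta^4)$ bits per trial.

Call a user exceptional if $h_l\neq a_l$. Given the reference values, $(h_l)$ is determined by the identities and inputs of the exceptional users. By (P1), given $\Pi$, their number is a sum of independent indicators with mean at most $N_J$. By Lemma \ref{lemmass} and the Chernoff bound, it exceeds $D\triangleq\lceil6N_*\rceil$ with probability at most $Le^{-2\lambda}+2^{-D}$. Summed over the trials, this is $O(\eta)$.

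The exceptional users are recovered from a Reed--Solomon syndrome. Take a field with $2^{n+\lceil\log(L+1)\rceil}$ elements, distinct nonzero elements $\alpha_1,\ldots,\alpha_L$, and an injection $\iota$ from $\{0,1\}^n$ into the nonzero elements. An exceptional user contributes $(\iota(S_l)\alpha_l^i)_{0\leq i<2D}$, and every other user contributes zero. Any $2D$ or fewer columns of the Vandermonde matrix $(\alpha_l^i)$ are linearly independent. When there are at most $D$ exceptional users, the sum therefore determines them and their inputs. This takes $O(N_*(n+\lambda))=O(\lambda^5\delta^3(n+\lambda))$ bits per trial.

Let $G$ be the product of all these groups. For every outcome of the coins, $\log|G|=O(\lambda^8\delta^3(\delta+n))$. All the coins used for encoding, including the labels and the reference values, are independent of $S$. We fix them to values for which the error is at most its average. This gives deterministic maps $\sigma_l$ and proves \eqref{eqm1}.

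\subsection{Error-free protocols: Proof of \eqref{eqm2}}\label{secexact}

Let $\epsilon=0$, and replace \eqref{eqparam} with
\begin{align*}
M_*\triangleq400\lambda^2,\qquad\mu(M)\triangleq\frac{M^2}{1600\lambda}.
\end{align*}
We still have $\mu(M_j)\geq\lambda$ and $M_*\geq\lambda^2$, and now $\epsilon_{\Pi}=0$ and $\gamma\leq e^{-25\lambda}$. Only the use of Lemma \ref{lemshift} and the count of bits need to change.

Call $\xi$ full if every $q\in\cG$ has at least $M_q$ active cells. This fails with probability at most $L\gamma$. On the event that $\xi$ is full, the proofs of \eqref{eqcount} and \eqref{eqideal} give probability zero. The vector $b$ is independent of $(\cE_l,\xi)$ and takes every value in the box $\prod_q\{0,\ldots,M_q\}$ with positive probability. Hence, when $\xi$ is full, $\cE_l$ is almost surely disjoint from this box.

Inequality \eqref{eqDelta} now reads $|\Delta_{l,q}|\leq M_q/8$. By Hoeffding's inequality, $|b_q-M_q/2|\leq M_q/8$ for all $q$, except with probability $2L\gamma$. When both bounds hold, $b+\Delta_l$ lies in the box. A step thus fails with probability at most $3L\gamma+2Le^{-3\lambda}$, and Lemma \ref{lemabsorb} remains valid.

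By \eqref{eqNM}, the left-hand side of \eqref{eqblocks} is now $O(\lambda^2\delta^2)$, and $N_*=O(\lambda^4\delta^2)$. Each trial takes $O(\lambda^4\delta^3+\lambda^4\delta^2(n+\lambda))$ bits, which proves \eqref{eqm2}.

\section{Proof of Theorem \ref{thmlimits}}\label{secproof2}

The protocols come from the following result of \cite{beimel}. Every function on a finite domain has a protocol that is correct on every input and such that, for every $\cT$, the distribution of $(X_{\cT^c},K_{\cT})$ depends on $s_{\cT^c}$ only through its residual function. For $\cT=\emptyset$, this gives $I(S;X_{[L]})\leq H(f(S))$, as required in (i). For the function in (ii), the residual function is determined by the position of the first one in $\cT^c$. Under any joint distribution, we thus have
\begin{align*}
I(S;X_{[L]}|S_{\cT},K_{\cT})&\leq I(S_{\cT^c};X_{\cT^c},K_{\cT}|S_{\cT})\\
&\leq\log(L+1).
\end{align*}

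We turn to the lower bounds, of which (i) and (iii) are standard indexing arguments. Write $\sigma(s)\triangleq\sum_l\sigma_l(s_l)$.

For (i), let $\Sigma\triangleq\sum_{l\leq2^k}\sigma_l(S_l)$. Adding to $\Sigma$ the contribution of the address $l$ and decoding gives a guess of $S_l$. The error is at most $1/4$ on average over $l$. By independence, Fano's inequality, and the concavity of $h_b$,
\begin{align*}
m\geq H(\Sigma)\geq\sum_{l\leq2^k}I(S_l;\Sigma)\geq c2^k.
\end{align*}

For (ii), suppose that $\sigma(s)=\sigma(s')$ with $s\neq s'$. In both strings, set to zero the positions where both hold a one. The new strings still have equal sums. Their supports are disjoint and not both empty, so $f$ differs on them, which is a contradiction. Hence $\sigma$ is injective and $m\geq L$.

For (iii), let $Y$ be uniform over $\{0,1\}^L$, let $i$ be uniform over $[L]$ and independent of $Y$, and let $S\triangleq(0,\ldots,0,Y_i,\ldots,Y_L)$. For each value of $i$, the sum $\sigma(S)$ can be computed from $\sigma(Y)$ and $Y_{[i-1]}$, and $f(S)=i$ if and only if $Y_i=1$. As in (i),
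\begin{align*}
m\geq I(Y;\sigma(Y))=\sum_{i\in[L]}I(Y_i;\sigma(Y)|Y_{[i-1]})\geq cL.
\end{align*}

\section{Concluding remarks}\label{seccl}

For independent inputs, a function that can be computed non-interactively with sufficiently small error, and with leakage $\delta$ to every coalition, is determined with high probability by one sum of $\mathrm{poly}(\delta,n,\log L)$ bits. In this regime, a bound on leakage is also a bound on communication and on randomness, and keys more elaborate than additive shares bring at most a polynomial gain.

Two questions remain open. The first is whether the length can be made nearly linear in $\delta$, which would bring the theorem close to the regime of \cite{cky}, where the leakage may be proportional to $L$. The second is whether a similar reduction holds for protocols whose error is a constant on average over the inputs, or that only approximate a real-valued statistic. Our proof does not cover these, because it adds up the errors of polynomially many exchanges.

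\appendices

\section{Proof of Corollary \ref{corforms}}\label{appcor}

For (i), Lemma \ref{lemviews} turns the protocol into views with $\err\leq1/3$ everywhere. For the streaming algorithm, let $V_{\cA}$ be the memory after the users of $\cA$ have been read, together with any random string that the algorithm reuses. Then $I(S_{\cA};V_{\cA})\leq\delta$, and $d_{\cA}$ finishes the stream. In both cases, use each channel $t=O(\log(L/\eta))$ times independently, and decode by majority. The outputs are conditionally independent given $S_{\cA}$, so we obtain a $(t\delta,e^{-t/18})$-family of views. Theorem \ref{thmmain}, applied with $\eta/2$, gives the claim.

For (ii), the residual functions form a $(\delta,0)$-family of views. In a commutative monoid, the residual function of $S_{\cA}$ is determined by $\prod_{l\in\cA}\phi_l(S_l)$.

For (iii), denote the copies by $S^{(1)},\ldots,S^{(t)}$. The channel $W_{\cA}$ picks $i\in[t]$ uniformly, places its input in copy $i$, and draws the keys and all the other copies. It outputs $i$, $X_{\cA}$, $K_{\cA^c}$, and the other copies of the users in $\cA^c$. The decoder completes the protocol and returns its $i$-th output. The resulting function $\err$ does not depend on $\cA$, and its mean is at most $\epsilon$. By independence of the copies and the proof of Lemma \ref{lemviews},
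\begin{align*}
I(S_{\cA};V_{\cA})=\frac1t\sum_{i\in[t]}I(S_{\cA}^{(i)};X_{\cA},K_{\cA^c})\leq\delta.
\end{align*}

\section{Proof of Lemma \ref{lemcombine}}\label{appcombine}

For each $i\in[t]$, draw $Y_i'$ as a conditionally independent copy of $Y_i$ given $T_i$. The guess is $F(Y_0,Y_1',\ldots,Y_t')$. Replace $Y_i$ with $Y_i'$ one index at a time. Every intermediate tuple is distributed as $(Y_0,\ldots,Y_t)$. The tuples just before and just after the $i$-th replacement lead to the same $i$-th guess, so their values of $F$ differ with probability at most $2p_i$. A union bound completes the proof.

\section{Proof of Lemma \ref{lemshift}}\label{appshift}

Let $\pi=\prod_q\pi_q$ be the distribution of $b$. Call $v$ central if $|v_q-M_q/2|\leq M_q/8$ for all $q$. By Hoeffding's inequality, $b$ is central except with probability $2\sum_qe^{-M_q/32}$. Since $|\Delta_q|\leq\sqrt{M_q}/2\leq M_q/8$, a central $v$ satisfies $v_q\pm\Delta_q\in[M_q/4,3M_q/4]$. For any integer $k$ in this interval,
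\begin{align*}
\ln\frac{\pi_q(k)^2}{\pi_q(k-1)\pi_q(k+1)}\leq\frac1k+\frac{1}{M_q-k}\leq\frac{6}{M_q}.
\end{align*}
A second difference with step $|\Delta_q|$ is a sum of $\Delta_q^2$ second differences with step one. For central $v$, we thus have
\begin{align*}
\frac{\pi(v)^2}{\pi(v+\Delta)\pi(v-\Delta)}\leq\exp\Big(6\sum_q\frac{\Delta_q^2}{M_q}\Big)\leq e^{3/2}.
\end{align*}
Summing over the central $v$ with $v+\Delta\in\cE$, and using the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\sum_v\pi(v)&\leq e^{3/4}\sum_v\sqrt{\pi(v+\Delta)\pi(v-\Delta)}\leq3\sqrt{\Pr[b\in\cE]}.
\end{align*}

\end{document}
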